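# Maximal strength of cyclic correlations in the hypotrochoidic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypotrochoidic law predicts the spectrum of a dense random matrix whose only planar (free) cumulants are a unit variance and a cyclic correlation of order $k\ge3$ and strength $\rho$. The predicted boundary forms cusps at $|\rho|=1/(k-1)$. Here, we ask for which $\rho$ such matrices exist, and prove that the largest possible strength is of order exactly $1/k$. We construct the matrices up to a fixed fraction of the cusp value, uniformly in $k$. Conversely, the strength cannot reach 54% of the cusp value, and this bound decreases to one third as $k$ grows. Whenever the matrices exist, their eigenvalues follow the law after the addition of suitable vanishing noise. When exactly two orders are present, a fixed nonzero correlation on the shorter cycles forces the other to be exponentially small in its cycle length.

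---

Correlations between the entries of a large random matrix can move its eigenvalues, and with them the stability threshold of the system it describes. The basic example is the elliptic law [1], in which $M_{ij}$ is correlated with $M_{ji}$. Aceituno, Rogers and Schomerus [2] replaced these pairs by directed cycles of $k$ entries. Keeping only the variance and $\rho=\lim N^{-1}\operatorname{Tr}M^k$ in the planar expansion, they obtained the spectral boundary

$$z(\varphi)=e^{-i\varphi}+\rho\,e^{i(k-1)\varphi}.\tag{1}$$

This hypotrochoid is smooth for $|\rho|<1/(k-1)$ and has cusps at equality. For $k=2$, Gaussian matrices cover the whole range. For $k\ge3$ it is not evident that any nonzero $\rho$ is possible, since a probability law with finitely many nonzero classical cumulants must be Gaussian [3]. The sign-flipping algorithm of Ref. [2] generates cyclic correlations, but it is not shown to suppress all the others.

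Three lines of earlier work bear on this question. Non-Hermitian $R$-transforms [4,5] give the spectrum once the planar cumulants are known, without deciding which cumulants occur. For a single Hermitian variable, Bercovici and Voiculescu [6] showed that finitely many small higher cumulants can be prescribed, and Chistyakov and Götze [7] characterized the possible values. Applied to the Hermitian part of $M$, their criterion requires $|\rho|\le\sqrt{2/27}$ for $k=3$ and $|\rho|\le1/6$ for $k=4$. It does not construct $M$, and it sees a long cycle only through the exponentially small cumulant $2^{1-k/2}\operatorname{Re}\rho$. Finally, free monotone transport [8] constructs perturbations of several Gaussian matrices. It prescribes a potential instead of cumulants, and its smallness condition weights a term of degree $k$ exponentially in $k$.

Here, we show that the maximal strength is of order $1/k$. The ensemble therefore exists on the scale on which the curve (1) changes shape, but it ceases to exist well before the cusps appear. We then justify the predicted eigenvalue density, up to a vanishing regularization, and show that two cycle lengths strongly restrict each other.

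*Dense matrices.*—Write $a_+=a$ and $a_-=a^*$. For a word $u=u_1\cdots u_n$ in the letters $\pm$, put $a_u=a_{u_1}\cdots a_{u_n}$ and $|u|=n$. Let $u^\dagger$ be the reversed word with all signs changed. The planar expansion defines a linear functional on noncommutative polynomials,

$$\tau(a_u)=\sum_{\pi\in NC(n)}\ \prod_{V\in\pi}\kappa(u|_V),\tag{2}$$

where $NC(n)$ is the set of noncrossing partitions and the weights $\kappa$ are the free cumulants [9]. The contractions retained in Ref. [2] are

$$\kappa(+-)=\kappa(-+)=1,\qquad \kappa(+^k)=\rho_k,\qquad \kappa(-^k)=\bar\rho_k,\tag{3}$$

for finitely many $k\ge2$, with all other cumulants zero.

We call $(\rho_k)$ *realizable* if there are complex $N\times N$ random matrices $M_N$, whose entries have finite moments, such that

$$N^{-1}\operatorname{Tr}P(M_N,M_N^*)\to\tau(P)$$

almost surely for every polynomial $P$. Then $\tau$ is positive, meaning $\tau(P^*P)\ge0$. Its moments grow at most exponentially, so it is the law of a bounded operator $a$ in a von Neumann algebra with a faithful trace. By truncating singular values we may take $M_N$ bounded when needed.

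Until the section on polytrochoids, only one $\rho_k=\rho$ is nonzero. Let $G_N$ be an independent complex Ginibre matrix with entries of variance $1/N$. By asymptotic freeness, $sM_N+\sqrt{1-|s|^2}\,G_N$ realizes $s^k\rho$ for complex $|s|\le1$. A diagonal argument shows that the realizable set is closed. It is therefore a disc $|\rho|\le\rho_k^{\max}$.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, for every $k\ge3$,*

$$\frac{\varepsilon_0}{k}\le\rho_k^{\max}\le\frac{\lambda_k}{k-1},\qquad 
\lambda_k=\max_{0\le t\le1}\ t\left[\frac{8t(1-t)}{(1+t)^2}\right]^{(k-2)/2}.\tag{4}$$

The bracket equals $1-(3t-1)^2/(1+t)^2$, so $\lambda_k$ decreases to $1/3$. The maximizer is the positive root of $2t^2+3(k-2)t=k$, which gives $\lambda_3=0.5341\ldots$ and

$$\rho_3^{\max}<0.2671,\qquad\rho_4^{\max}<0.1513,\qquad\rho_5^{\max}<0.1048 .$$

We prove the upper bound first.

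*The obstruction.*—Define operators on polynomials by

$$D_ia_u=\sum_{u=xiy}\tau(a_x)\,a_y,\qquad D_v=D_{v_n}\cdots D_{v_1}.$$

Since $\tau(D_va_u)=\delta_{uv}$ for $|v|\ge|u|$, there is a unique basis $A_u$ with $\tau(D_vA_u)=\delta_{uv}$ for all words. These are the free Appell polynomials [10]. They satisfy

$$A_\emptyset=1,\qquad\tau(A_u)=\delta_{u\emptyset},\qquad D_iA_{ju}=\delta_{ij}A_u.\tag{5}$$

Put $\langle P,Q\rangle=\tau(P^*Q)$ and $\|P\|_2^2=\langle P,P\rangle$. Sort the partitions in $\tau(P^*Q)$ by the innermost block joining $P^*$ to $Q$, if there is one. A block spelling $v^\dagger v'$ contributes $\kappa(v^\dagger v')\langle D_vP,D_{v'}Q\rangle$. For the cumulants (3) this gives

$$\begin{aligned}\langle P,Q\rangle={}&\overline{\tau(P)}\tau(Q)+\langle D_+P,D_+Q\rangle+\langle D_-P,D_-Q\rangle\\&+\sum_{m,n\ge1}\Big(\rho_{m+n}\langle D_-^mP,D_+^nQ\rangle+\bar\rho_{m+n}\langle D_+^mP,D_-^nQ\rangle\Big).\end{aligned}\tag{6}$$

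Iterating (6) shows that $|\langle A_u,A_v\rangle|$ grows at most exponentially in $|u|+|v|$. Equation (6) also shows that each map $\ell_\pm A_u=A_{\pm u}$ preserves the form, and that

$$\langle\ell_-P,\ell_+Q\rangle=\sum_{m,n\ge0}\rho_{m+n+2}\langle D_-^mP,D_+^nQ\rangle.\tag{7}$$

When $\tau$ is positive, $\ell_\pm$ therefore extend to isometries of the associated Hilbert space. We will violate the Cauchy–Schwarz inequality in (7), using a version of Calabi's continuation argument [11].

**Lemma 1.** *Let $P$ be a holomorphic map from a neighbourhood of $0\in\mathbb C^2$ to a Hilbert space, with $\|P(p)\|_2^2=F(\bar p,p)$ for a rational function $F$. Then $P$ continues analytically along every path from $0$ on which the denominator of $F(\bar p,p)$ does not vanish.*

*Proof.* The function $F$ is holomorphic and bounded on polydiscs of a fixed radius $r$ about the points $(\bar p,p)$ of the path. Suppose $P$ has been continued to $p$. The identity $\|P\|_2^2=F$ persists by analyticity. The squared norm of the Taylor coefficient of $P$ with index $\alpha$ is thus the coefficient of $F$ with index $(\alpha,\alpha)$, which is $O(r^{-2|\alpha|})$. The Taylor series of $P$ converges on the polydisc of radius $r$, and finitely many such steps cover the path. ∎

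Suppose that $\tau$ is positive and $\lambda=(k-1)|\rho|>\lambda_k$. After multiplying $a$ by a phase, we may assume $\rho<0$. For small $w,b$ define

$$P_\pm=\sum_u w^{|u|-n(\pm u)}\,b^{\,n(\pm u)}A_u,$$

where $n(\pm u)$ counts the sign changes in the word obtained by prefixing $\pm$ to $u$. Coefficientwise, $D_\pm P_\pm=wP_\pm$ and $D_\mp P_\pm=bP_\mp$.

Exchanging the two letters preserves $\tau$. Hence $X=\|P_+\|_2^2=\|P_-\|_2^2$, and $Y=\langle P_-,P_+\rangle$ is real. Equation (6) gives two linear equations for $X,Y$, with coefficients polynomial in $w,b,\bar w,\bar b$. For real $w,b$, and with $t=\lambda w^{k-2}$, they read

$$\begin{aligned}X&=1+(w^2+b^2)X-2twb\,Y,\\ Y&=1+2wb\,X-t(w^2+b^2)Y.\end{aligned}\tag{8}$$

The determinant of this system is

$$\mathcal D=(1-w^2-b^2)\big(1+t(w^2+b^2)\big)+4tw^2b^2.\tag{9}$$

Equation (7) gives $\langle\ell_-P_-,\ell_+P_+\rangle=-tY$. By Lemma 1, these identities persist along any real path from the origin on which $\mathcal D>0$. On such a path we must have $t|Y|\le X$.

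Increase $w$ from $0$ until $t=1$, taking $b\ge0$ with

$$b^2=\max\Big\{0,\ w^2-\frac{1-t}{2t}\Big\}.$$

Where $b=0$ we have $w<1$, because $w\ge1$ would give $t\ge\lambda>1/3$ and hence $b>0$. On this part of the path, $\mathcal D=(1-w^2)(1+tw^2)>0$. Where $b>0$, substitution gives

$$\mathcal D=\frac{(1+t)^2}{4t}-2(1-t)\Big(\frac t\lambda\Big)^{2/(k-2)},$$

which is positive because $\lambda>\lambda_k$.

At $t=1$ the path reaches the line $b=w$. Continue along this line to some $t>1$. There $\mathcal D=1+2w^2(t-1)>0$, and (8) gives $X=Y=1/\mathcal D$. This contradicts $t|Y|\le X$ and proves the upper bound in (4).

The argument uses only positivity. Appendix B shows that $\tau$ is positive whenever $|\rho|\le1/(8k)$. No argument based on positivity alone can therefore lower the limiting constant $1/3$ below $1/8$.

*Construction of the ensemble.*—We deform a circular element $c$, the limit of $G_N$, in a direction that changes only the desired cumulants. It suffices to treat $\rho>0$. At first we regard $\rho$ as a real formal variable, and $a=c+O(\rho)$ as a power series whose coefficients are polynomials in $c,c^*$.

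Form $D_v$ and $A_v$ using the law of this series $a$. For any $b$, sorting partitions by the block containing $b$ gives

$$\tau(bP(a))=\sum_v\kappa(b,a_{v_1},\dots,a_{v_n})\,\tau\big((D_vP)(a)\big).$$

In particular, $\kappa(b,a_{v_1},\dots,a_{v_n})=\tau(bA_v(a))$. Suppose that $\xi$ satisfies

$$\tau(\xi^*P(a))=\tau\big((D_+^{k-1}P)(a)\big)\quad\text{for all }P.\tag{10}$$

Such a $\xi$ is one of Voiculescu's higher conjugate variables [12]; their relation to free cumulants is also used in Ref. [13]. Then $\kappa(\xi^*,a_{v_1},\dots,a_{v_n})$ equals $1$ for $v=+^{k-1}$ and vanishes otherwise. We let $a$ evolve by

$$\frac{da}{d\rho}=\frac{\xi^*}{k},\qquad a(0)=c.\tag{11}$$

Cumulants are multilinear and cyclically invariant. Under (11), $\kappa(+^k)$ and its conjugate $\kappa(-^k)$ thus have derivative $1$, and all other cumulants are constant. A solution has exactly the cumulants (3).

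Appendix A constructs $\xi$ and a formal solution $a=c+\sum_{m\ge1}\rho^mh^{(m)}$, starting with $h^{(1)}=(c^*)^{k-1}/k$. It also proves the operator norm estimate

$$\sum_{m\ge1}\rho^m\|h^{(m)}\|\le\frac{C\rho}{\sqrt k}\qquad\text{for }0<\rho\le\frac{\varepsilon_0}k,\tag{12}$$

with absolute constants. In this range the series converges, so the formal moment identities hold for its sum. The required matrices are

$$M_N=G_N+\sum_{m=1}^{L_N}\rho^mh^{(m)}(G_N,G_N^*),\tag{13}$$

with $L_N\to\infty$ slowly enough.

To choose $L_N$, we use the theorem of Haagerup and Thorbjørnsen [14]: almost surely, the norm of every polynomial in $G_N,G_N^*$, like its normalized trace, converges to that of the same polynomial in $c,c^*$. Choose increasing $N_m$ such that, with probability at least $1-2^{-m}$, the $m$th term of (13) has norm at most $\rho^m\|h^{(m)}\|+2^{-m}$ for all $N\ge N_m$. Set $L_N=\max\{m:N_m\le N\}$. By the Borel–Cantelli lemma, the tails of (13) are almost surely uniformly small. Traces and norms of all polynomials in $M_N,M_N^*$ therefore converge to those in $a,a^*$. This proves the lower bound in (4).

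*Eigenvalue density.*—The upper bound ensures that the self-consistent equations of Ref. [2] have a unique relevant solution for every realizable $\rho$. Appendix C uses this to prove the following form of the law.

**Theorem 2.** *Let $M_N$ realize a single correlation $\rho$ of order $k\ge3$, and let $G_N'$ be an independent Ginibre matrix. There is a sequence $\epsilon_N\to0$ such that the empirical eigenvalue distribution of $M_N+\epsilon_NG'_N$ converges weakly, almost surely, to the density*

$$\mu(z)=\frac{1}{\pi\big(1-(k-1)^2|\rho|^2|\zeta|^{2k-4}\big)},\qquad z=\zeta+\rho\bar\zeta^{\,k-1},\quad|\zeta|\le1.\tag{14}$$

*Its support is the region bounded by (1). For the matrices (13), with or without the noise, almost surely all eigenvalues eventually lie in any given neighbourhood of this region.*

Reference [2] notes that the density is not uniform, but that this is difficult to see in simulations. In the ensemble (3) the effect is necessarily modest. The ratio of the largest to the smallest density is at most $1/(1-\lambda_k^2)$, which is below $1.4$ and tends to $9/8$.

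*Polytrochoid spectra.*—With two correlation orders $j<k$, the predicted boundary acquires a second term of the form (1). It remains smooth if $(j-1)|\rho_j|+(k-1)|\rho_k|<1$, which would allow $\rho_k$ of order $1/k$. Existence is far more restrictive.

**Theorem 3.** *Suppose that only the orders $2\le j<k$ are present. If $(\rho_j,\rho_k)$ is realizable, then*

$$|\rho_k|\le\Big(1+\tfrac15|\rho_j|^2\Big)^{-(k-2)/2}.\tag{15}$$

*Conversely, the pair is realizable if $(|\rho_j|/\rho_j^{\max})^{2/j}+(|\rho_k|/\rho_k^{\max})^{2/k}\le1$, where $\rho_2^{\max}=1$.*

For fixed $0<|\rho_j|<\rho_j^{\max}$, the largest compatible $|\rho_k|$ thus lies between two decaying exponentials in $k$.

*Proof.* For the converse, take a weighted sum of a Ginibre matrix and independently Haar-rotated realizations of $\rho_j^{\max}$ and $\rho_k^{\max}$. The cumulants add.

For (15), we may assume that both correlations are nonzero. Put

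$$R(w)=\rho_jw^{j-1}+\rho_kw^{k-1},\qquad\Delta=\frac{R(w)-R(v)}{w-v}.$$

Let $P$ be the sum of all $A_u$, weighted by $w$ for each letter $+$ and by $\bar v$ for each letter $-$. Equations (6) and (7) give $\|P\|_2^2=1/(1-\Phi)$ and $\langle\ell_-P,\ell_+P\rangle=\Delta\|P\|_2^2$, where

$$\Phi=|w|^2+|v|^2+2\operatorname{Re}(vw\Delta).$$

Let $\Omega$ be the component of $\{\Phi<1\}$ containing the origin. Lemma 1, in the variables $(w,\bar v)$, shows that $|\Delta|\le1$ on $\overline\Omega$. Taking $w=0$ gives $|R(v)|\le|v|$ for $|v|<1$, and hence $|\rho_j|\le1$. Since $w\Delta-R(w)=v\Delta-R(v)$, the points of $\overline\Omega$ with $|v|<1$ satisfy

$$|R(w)|\le|w|+2|v|,\qquad\Phi\le|w|^2+5|v|^2+2\operatorname{Re}\big(vR(w)\big).\tag{16}$$

Move $w$ outwards along a ray on which the two terms of $R(w)$ have the same argument. Write $r=|w|$, and choose $v$ with

$$|v|=\tfrac15|\rho_j|\min(r,1)^{j-1},\qquad vR(w)\le0.$$

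While the path is in $\overline\Omega$, (16) gives $\Phi\le r^2-5|v|^2$. It therefore cannot reach $\partial\Omega$, where $\Phi=1$, before $r=r_0=(1+|\rho_j|^2/5)^{1/2}$. At that point the first inequality in (16) reads

$$|\rho_j|r_0^{j-1}+|\rho_k|r_0^{k-1}\le r_0+\tfrac25|\rho_j|.$$

Hence $|\rho_k|\le r_0^{2-k}$. ∎

*Discussion.*—The ensemble assumed by the hypotrochoidic law exists for every cycle length, but its range differs sharply from the elliptic case. Pair correlations can flatten the spectrum completely. A pure correlation of order $k\ge3$ cannot approach the cusps, and it moves the boundary by at most $\lambda_k/(k-1)$. If a dense model with convergent moments has a larger cyclic correlation, it must carry other cumulants too. Our bounds do not apply to models with such additional cumulants, including the sparse cycle digraphs of Refs. [2,15].

We have not determined $\rho_k^{\max}$ exactly, nor whether $k\rho_k^{\max}$ converges, and we have not optimized $\varepsilon_0$. It also remains open whether positivity of (2) is sufficient for a matrix realization of (3). If it is, Appendix B allows $\varepsilon_0=1/8$.

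## Appendix A: Convergence of the deformation series

Throughout this appendix, $C$ denotes absolute constants and $f^{(m)}$ is the coefficient of $\rho^m$ in a series $f$.

*Wick basis.*—Let $c_+=c$ and $c_-=c^*$, and let $e_u$ be their Appell polynomials. These are the usual orthonormal Wick polynomials [10,16]. They satisfy $e_u^*=e_{u^\dagger}$ and

$$e_ue_v=\sum_{u=xz,\ v=z^\dagger y}e_{xy},\qquad\partial_ie_u=\sum_{u=xiy}e_x\otimes e_y,\tag{A1}$$

where $\partial_i$ is the derivation with $\partial_ic_j=\delta_{ij}1\otimes1$. We write $\ell_xe_u=e_{xu}$. Tensors are expanded as $S=\sum_ue_u\otimes S_u$ and multiplied by $(f\otimes g)(f'\otimes g')=ff'\otimes g'g$.

The *charge* of a word is the sum of its signs. A *run* is a maximal string of equal letters.

*The formal solution.*—Write $a_j=c_j+h_j$, with $h_+=h$ and $h_-=h^*$. Define $2\times2$ matrices of tensors by

$$J_{ji}=\partial_ih_j,\qquad K=(1+J)^{-1}-1=-J-KJ.$$

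The derivation $\nabla f=\sum_j(\partial_jf)(\delta_{j+}+K_{j+})$ satisfies $\nabla a_i=\delta_{i+}1\otimes1$. Thus $(\tau\otimes\mathrm{id})\nabla$ sends $P(a)$ to $(D_+P)(a)$. By (A1), its adjoint is

$$B=\ell_++E,\qquad E=\sum_jE_j[K_{j+}],\qquad E_j[S]f=\sum_u\ell_{u^\dagger j}(S_u^*f).$$

Consequently $\xi=B^{k-1}1$ satisfies (10). Its coefficient $\xi^{(m)}$ involves only $h^{(1)},\dots,h^{(m)}$, so (11) is solved recursively by

$$h_-^{(m+1)}=\frac{\xi^{(m)}}{(m+1)k}.\tag{A2}$$

Say that a polynomial or tensor has *class $m$* if each basis element occurring in it has, in total, fewer than $(m+1)k$ letters and fewer than $4(m+1)$ runs, and if all their total charges are congruent modulo $k$. We claim that the $m$th coefficients of $h_j$, $J_{ji}$, $K_{ji}$ and $B^n1$, for $n<k$, have class $m$.

To see this, suppose that up to a given order $h_j^{(m)}$ has at most $m(k-2)+1$ letters, at most $4m-3$ runs, and charge $j$ modulo $k$. By (A1), the numbers of letters and runs are subadditive under multiplication, while charge is additive. Hence $J_{ji}^{(m)}$ and $K_{ji}^{(m)}$ have at most $m(k-2)$ letters, at most $4m-2$ runs, and charge $j-i$ modulo $k$.

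It follows that $E^{(m)}$ adds at most $m(k-2)+1$ letters and $4m-1$ runs, and adds $1$ to the charge modulo $k$. A power of $\ell_+$ adds at most one run. Thus $(B^n1)^{(m)}$ has at most $n+m(k-2)$ letters, at most $4m+1$ runs, and charge $n$ modulo $k$. Taking $n=k-1$ in (A2) closes the induction.

*Product estimates.*—We need a variant of the strong Haagerup inequality of Kemp and Speicher [17] that allows changes of sign.

**Lemma 2.** *If all words in the Wick expansion of $f$ have the same charge, fewer than $n$ letters and fewer than $r$ runs, then $\|f\|\le3r\sqrt n\,\|f\|_2$.*

*Proof.* Writing $f(u)$ for Wick coefficients, (A1) gives

$$|\langle g',fg\rangle|\le\sum_{x,y,z}|f(xz)|\,|g(z^\dagger y)|\,|g'(xy)|.$$

The prefixes $x$ and $z^\dagger$ have fewer than $n$ letters and fewer than $r$ runs. Any word has at most $n$ such prefixes. At most $r$ of them have a given charge, since charge is strictly monotone along a run. At most $r$ of them end at a run boundary, where both ends of a word count as boundaries.

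At least one of the cuts $x|z$, $z^\dagger|y$, $x|y$ lies at a run boundary. This is clear if one of $x,y,z$ is empty. Otherwise, let $\alpha$ be the last letter of $x$, and let $\beta,\gamma$ be the first letters of $y,z$. The absence of boundaries would require $\alpha=\gamma$, $-\gamma=\beta$ and $\alpha=\beta$, which is impossible.

Treat the three cases separately. Fix the charge $s$ of $x$, which also fixes that of $z$. The corresponding sum is the trace of a product of three matrices, so it is at most the product of their Hilbert–Schmidt norms. Normalize $f,g,g'$ to have $L^2$ norm $1$. For the matrix whose cut lies at a boundary, the squared norms sum over $s$ to at most $r$. For a second matrix they sum to at most $n$, and for the third each is at most $r$. Cauchy–Schwarz in $s$ bounds each case by $r\sqrt n$. ∎

A polynomial of class $m$ contains at most $2(m+1)$ charges. Lemma 2 and Cauchy–Schwarz therefore give

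$$\|f\|\le C(m+1)^2\sqrt k\,\|f\|_2.\tag{A3}$$

Without the congruence condition there are at most $2(m+1)k$ charges, and the same bound holds with $k$ in place of $\sqrt k$.

Let $\Pi$ be the orthogonal projection onto tensors whose left word does not end in $+$; the empty word is included. Let $S$ be a tensor of class $m$. Let $T$ be a tensor and $f$ a polynomial, both of class $l$. With $\nu=1+\min(m,l)$, we have

$$\|ST\|_2\le C\nu^4k^{3/2}\|S\|_2\|T\|_2,\tag{A4}$$

$$\|\Pi(ST)\|_2\le C\nu^4\|S\|_2\big(k^{3/2}\|\Pi T\|_2+k\|T\|_2\big),\tag{A5}$$

$$\|E_j[S]f\|_2\le C\nu^2(m+1)^{1/2}k\,\|S\|_2\|f\|_2.\tag{A6}$$

For (A4), apply (A3) to the factor of lower class in each $T_vS_u$. The coefficients in (A1) are nonnegative, so

$$\|ST\|_2\le C\nu^2\sqrt k\,\Big\|\Big(\sum_u\|S_u\|_2e_u\Big)\Big(\sum_v\|T_v\|_2e_v\Big)\Big\|_2.$$

The version of (A3) without the congruence condition completes the estimate.

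For (A5), the contribution of $\Pi T$ is covered by (A4). In the remaining terms $v$ ends in $+$. A term of $e_ue_v$ can then survive $\Pi$ only if $v$ is contracted completely, so that $u=xv^\dagger$ and $|v|<\nu k$. By Cauchy–Schwarz,

$$\sum_x\Big(\sum_v\|S_{xv^\dagger}\|_2\|T_v\|_2\Big)^2\le\nu k\,\|S\|_2^2\|T\|_2^2.$$

The right tensor factors contribute $C\nu^2\sqrt k$ as before.

For (A6), each output word arises from at most one $u$ of each length. Hence

$$\|E_j[S]f\|_2^2\le(m+1)k\sum_u\|S_u^*f\|_2^2,$$

and (A3) applies to each summand.

*Summing the series.*—Fix $\rho>0$, put $\delta=64k\rho$, and define the finite sums

$$[f]_p=\sum_{m\le L}(m+1)^p\rho^m\|f^{(m)}\|_2.$$

For a matrix or column of tensors, we add the norms of the entries. We will prove by induction on $L$ that

$$[h]_5\le\delta k^{-2},\tag{A7}$$

provided $\delta$ is below an absolute constant. The case $L=0$ is trivial. Products are handled by the inequality

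$$(m+l+1)^p\nu^4\le2^p(m+1)^p(l+1)^p\qquad(p\ge4).$$

Assume (A7). The operator $\partial_i$ cuts a word at most once per letter, and $\Pi\partial_+$ cuts it at most once per run. Different words have orthogonal images. Thus

$$[J]_{9/2}\le C\delta k^{-3/2},\qquad[\Pi J_{\cdot+}]_{9/2}\le C\delta k^{-2}.$$

From $K=-J-KJ$ and (A4) we get $[K]_{9/2}\le[J]_{9/2}+C\delta[K]_{9/2}$. For small $\delta$, this and (A5) give

$$[K]_{9/2}\le C\delta k^{-3/2},\qquad[\Pi K_{\cdot+}]_{9/2}\le C\delta k^{-2}.\tag{A8}$$

It remains to control $k-1$ applications of $B$. Split $E=E'+E''$, using $(1-\Pi)K_{j+}$ in $E'$ and $\Pi K_{j+}$ in $E''$. Then

$$B^n1=\ell_+^n1+\sum_{i=0}^{n-1}\ell_+^{\,n-1-i}(E'+E'')B^i1.$$

Every word in the range of $E'$ begins with $-$. The $E'$ terms for different $i$ are therefore orthogonal, and summing them costs a factor $\sqrt k$. Summing the $E''$ terms costs a factor $k$.

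Set $\beta_m=\max_{n<k}\|(B^n1)^{(m)}\|_2$. Then $\beta_0=1$, and for $m\ge1$ the estimate (A6) gives

$$\beta_m\le C\sum_{i=1}^m(i+1)^{1/2}\big(1+\min(i,m-i)\big)^2\Big(k^{3/2}\|K^{(i)}\|_2+k^2\|\Pi K_{\cdot+}^{(i)}\|_2\Big)\beta_{m-i}.$$

By (A8), the sum $\Sigma=\sum_{m\le L}(m+1)^4\rho^m\beta_m$ satisfies $\Sigma\le1+C\delta\Sigma$. Hence $\Sigma\le2$ for small $\delta$. Finally, (A2) gives

$$\sum_{m\le L+1}(m+1)^5\rho^m\|h^{(m)}\|_2\le\frac{32\rho}{k}\,\Sigma\le\frac{64\rho}{k}=\delta k^{-2}.$$

This closes the induction. Letting $L\to\infty$ and applying (A3) proves (12).

## Appendix B: Positivity for $|\rho|\le1/(8k)$

Put $\theta=(2k)^{-1/2}$ and $\gamma=(1-\theta^2)^{-1/2}$. Bernoulli's inequality gives $\gamma^k\le4/3$. We prove by induction on $n$ that the form (6) is positive semidefinite in degrees at most $n$, and that

$$|\langle\ell_-P',\ell_+P\rangle|\le\theta\,\|P'\|_2\|P\|_2\tag{B1}$$

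for $P,P'$ of degree less than $n$. The case $n=0$ is immediate.

Assume both statements for $n$. Take $P,P'$ of degree at most $n$ and norm at most $1$. Write

$$P_j=D_+^jP=\ell_+P_{j+1}+U_j,\qquad U_j=\tau(P_j)+\ell_-D_-P_j.$$

Let $p_j=\|P_j\|_2$ and $u_j=\|U_j\|_2$. Constants are orthogonal to the ranges of $\ell_\pm$, so the induction hypothesis gives

$$p_j^2\ge p_{j+1}^2+u_j^2-2\theta p_{j+1}u_j=\gamma^{-2}p_{j+1}^2+(u_j-\theta p_{j+1})^2.$$

It follows that $p_j\le\gamma^j$ and $\sum_j\gamma^{-2j}(u_j-\theta p_{j+1})^2\le1$. Therefore

$$\sum_{j\le k-2}\gamma^{-j}u_j\le\sqrt k+k\theta\gamma.$$

Define $P_i'$ and $U_i'$ from $P'$ with the signs exchanged. They obey the same bounds, and

$$\langle P_i',P_j\rangle=\langle\ell_-P'_{i+1},\ell_+P_{j+1}\rangle+\langle\ell_-P'_{i+1},U_j\rangle+\langle U_i',P_j\rangle.$$

Apply (B1) to the first term and Cauchy–Schwarz to the others. Summing over $i+j=k-2$ in (7) yields

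$$|\langle\ell_-P',\ell_+P\rangle|\le|\rho|\gamma^k(3k\theta+2\sqrt k)\le\frac{3+2\sqrt2}{6}\,\theta<\theta.$$

This extends (B1) to degree $n$. Every polynomial of degree at most $n+1$ has the form $\alpha+\ell_+P+\ell_-P'$ with $P,P'$ of degree at most $n$. Its squared norm is at least $|\alpha|^2+(1-\theta)(\|P\|_2^2+\|P'\|_2^2)\ge0$, which completes the induction.

## Appendix C: Derivation of the eigenvalue density

Let $a$ be the limiting operator and $H=(z-a)(z-a)^*$. For $\eta>0$ put

$$y=\eta\,\tau\big((H+\eta^2)^{-1}\big)>0,\qquad g=\partial_z\,\tau\log(H+\eta^2).$$

The block Green's function is

$$\mathcal G=(\mathrm{id}\otimes\tau)\begin{pmatrix}i\eta&z-a\\ \bar z-a^*&i\eta\end{pmatrix}^{-1}=\begin{pmatrix}-iy&\bar g\\ g&-iy\end{pmatrix}.$$

The matrix-valued moment–cumulant relation [18, Ch. 9] reads, for the cumulants (3),

$$\begin{pmatrix}i\eta&z\\ \bar z&i\eta\end{pmatrix}=\mathcal G^{-1}+\begin{pmatrix}-iy&\rho g^{k-1}\\ \bar\rho\,\bar g^{\,k-1}&-iy\end{pmatrix}.$$

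It holds for large $\eta$ as an identity of convergent series, and for all $\eta>0$ by real analyticity. Set $(s,\zeta)=(y,\bar g)/(y^2+|g|^2)$. Then

$$\eta=s\Big(1-\frac1{s^2+|\zeta|^2}\Big),\qquad z=\zeta+\rho g^{k-1},\qquad g=\frac{\bar\zeta}{s^2+|\zeta|^2}.\tag{C1}$$

The first equation forces $s^2+|\zeta|^2>1$, so $y,|g|<1$. Hence $s=\eta+y$ and $\zeta$ remain bounded as $\eta\to0$. Any limit point has either $s^2+|\zeta|^2=1$, or $s=0$ and $|\zeta|\ge1$. In both cases

$$g=\chi(\zeta):=\frac{\bar\zeta}{\max(1,|\zeta|^2)},\qquad z=\Psi(\zeta):=\zeta+\rho\,\chi(\zeta)^{k-1}.$$

The map $\chi$ is 1-Lipschitz with values in the closed unit disc. By Theorem 1, $\Psi$ differs from the identity by a strict contraction, so it is a bi-Lipschitz bijection of $\mathbb C$. The limit point is therefore unique, and $g$ converges boundedly to the Lipschitz function $g_0=\chi\circ\Psi^{-1}$.

The Brown measure of $a$ is $\pi^{-1}\partial_{\bar z}\partial_z\tau\log H=\pi^{-1}\partial_{\bar z}g_0$. Where $|\zeta|>1$, the function $g_0$ is holomorphic. Where $|\zeta|<1$, differentiating $z=\bar g_0+\rho g_0^{k-1}$ gives (14).

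Śniady's theorem [19, Theorem 6] states that if random matrices with finite moments converge almost surely in $*$-moments to $a$, then for some $\epsilon_N\to0$ the eigenvalue distributions of $M_N+\epsilon_NG_N'$ converge almost surely to the Brown measure of $a$. This proves the first part of Theorem 2.

For the second part, fix $z$ outside the support. Then $(s,\zeta)\to(0,\zeta_0)$ with $|\zeta_0|>1$. At this point the Jacobian of the first two equations in (C1) is block diagonal, with blocks $1-|\zeta_0|^{-2}$ and multiplication by $1-(k-1)\rho\zeta_0^{-k}$. Both are invertible. By the implicit function theorem, the solution extends analytically through $\eta=0$. By uniqueness, $s$ is odd and $\zeta$ is even in $\eta$.

Thus $\tau((H+\eta^2)^{-1})=y/\eta$ is analytic in $\eta^2$ near $0$. Stieltjes inversion shows that $H$ has no spectral mass near $0$. Since the trace is faithful, $z-a$ is invertible.

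For the matrices (13), convergence of norms implies that the smallest singular value of $z-M_N$ tends to $\|(z-a)^{-1}\|^{-1}>0$. This singular value is 1-Lipschitz in $z$, and $\|M_N\|$ is almost surely bounded. Compactness therefore excludes eigenvalues outside any given neighbourhood of the support for large $N$. The same argument applies after adding noise whose norm tends to zero.

## References

[1] V. L. Girko, Theory Probab. Appl. **30**, 677 (1986).

[2] P. V. Aceituno, T. Rogers and H. Schomerus, Phys. Rev. E **100**, 010302(R) (2019); arXiv:1812.07055.

[3] J. Marcinkiewicz, Math. Z. **44**, 612 (1939).

[4] Z. Burda and A. Swiech, arXiv:1505.03089.

[5] P. Bousseyroux and M. Potters, arXiv:2601.09360 and arXiv:2602.16878.

[6] H. Bercovici and D. Voiculescu, Probab. Theory Relat. Fields **103**, 215 (1995).

[7] G. P. Chistyakov and F. Götze, arXiv:1110.1527, Theorem 2.2 and Corollary 2.5.

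[8] A. Guionnet and D. Shlyakhtenko, Invent. Math. **197**, 613 (2014).

[9] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge University Press, 2006).

[10] M. Anshelevich, Int. Math. Res. Not. **2004**, 3469 (2004).

[11] E. Calabi, Ann. of Math. **58**, 1 (1953).

[12] D. Voiculescu, Invent. Math. **132**, 189 (1998).

[13] D. Jekel, arXiv:2610.27243.

[14] U. Haagerup and S. Thorbjørnsen, Ann. of Math. **162**, 711 (2005).

[15] F. L. Metz, I. Neri and D. Bollé, Phys. Rev. E **84**, 055101(R) (2011).

[16] P. Biane and R. Speicher, Probab. Theory Relat. Fields **112**, 373 (1998).

[17] T. Kemp and R. Speicher, J. Funct. Anal. **251**, 141 (2007).

[18] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

[19] P. Śniady, J. Funct. Anal. **193**, 291 (2002); arXiv:math/0105109.
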